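\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{{\bf E}}
\newcommand{\Pp}{{\bf P}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\QED}{\hfill Q.E.D.\par\medskip}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\large\bf An exact criterion for the Central Limit Theorem\\[1mm]
in Lebesgue--Riesz spaces under strong mixing}

\vspace{6mm}
{\bf Abstract}
\end{center}

Fix $1\le p<\infty$, a centered law on a separable space $L(p)$, and a
nonincreasing rate tending to zero. We find a necessary and sufficient condition
for the Central Limit Theorem (CLT), and for the invariance principle, to hold
for all strictly stationary sequences that have this marginal law and whose
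strong mixing coefficients are bounded by this rate. It consists of a weighted
pregaussian condition and a weak tail condition, and for independent sequences it
is the classical criterion. For $p>2$, under the tail condition, we also
characterize the CLT for an individual stationary sequence. A non-stationary
version for $p\ge2$ improves, on finite measure spaces, the theorem of Formica,
Ostrovsky and Sirota.

\begin{center}{\bf Key words and phrases}\end{center}

Central Limit Theorem, invariance principle, Lebesgue--Riesz space, strong mixing,
absolute regularity, pregaussian law, quantile function, tightness, Poisson process.

\section{The problem, definitions and earlier results.}

Let $(T,\mathcal B,\mu)$ be a separable $\sigma$-finite measure space,
$1\le p<\infty$, and $L(p)=L^p(T,\mu)$, with norm $\|\cdot\|$. We fix a jointly
measurable version of $(x,t)\mapsto x(t)$, so that random elements of $L(p)$ are
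measurable random fields. \emph{Centered} means Bochner integrable with mean zero,
and \emph{stationary} means strictly stationary. Probability spaces are enlarged
when needed. For random elements $\xi_i$ of $L(p)$ put
\[
\Sigma_I=\sum_{i\in I}\xi_i,\qquad \Sigma_n=\sum_{i=1}^n\xi_i,\qquad
S_n=n^{-1/2}\Sigma_n .
\]

\head{Definition 1.1.} The sequence satisfies the \emph{CLT} if $S_n$ converges in
law in $L(p)$ to a centered Gaussian element, possibly degenerate. It satisfies
the \emph{invariance principle} if the polygonal lines through the points
$(k/n,n^{-1/2}\Sigma_k)$ converge in law in $C([0,1],L(p))$ to a Brownian motion.

\medskip
The strong mixing coefficients are
\[
\alpha(k)=\sup_j\ \sup\big\{|\Pp(A\cap B)-\Pp(A)\Pp(B)|:\
A\in\sigma(\xi_i,\,i\le j),\ B\in\sigma(\xi_i,\,i\ge j+k)\big\}.
\]
We write $\alpha(X,Y)$ for the same supremum over $A\in\sigma(X)$, $B\in\sigma(Y)$.
For a stationary sequence, the absolute regularity coefficient $\beta(k)$ is the
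total variation distance between the law of
$((\xi_i)_{i\le0},(\xi_i)_{i\ge k})$ and the product of its two marginals.
One has $\alpha(k)\le\beta(k)$.

A \emph{rate} is any sequence $1=a_0\ge a_1\ge\dots$ with limit zero. For $0<u<1$ let
\[
R(u)=\#\{k\ge0:\ a_k>u\},\qquad Q_X(u)=\inf\{x\ge0:\ \Pp(\|X\|>x)\le u\}.
\]
The notation $Q_X$ is used for variables in any normed space.

\head{Definition 1.2.} A \emph{weight} for $X$ is a random variable $W$ with values
in $\{1,2,\dots\}$, defined jointly with $X$ and depending on it in any way, such
that $\Pp(W>k)\le a_k$ for all $k$. Put
\[
\Gamma_W(X)=\Big[\int_T\big(\E\,WX(t)^2\big)^{p/2}\mu(dt)\Big]^{1/p},\qquad
\Lambda(X)^2=\sup_{0<u<1}uR(u)Q_X^2(u).
\]
Our two conditions, which involve only the rate and the law of $X$, are
\begin{gather}
\Gamma_W(X)<\infty\quad\text{for every weight }W, \tag{G}\\
\lim_{u\to0}uR(u)Q_X^2(u)=0. \tag{Q}
\end{gather}

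If $a_k=0$ for $k\ge1$, they say that $X$ is pregaussian and that
$x^2\Pp(\|X\|>x)\to0$. This is the exact criterion for independent identically
distributed summands, due for $p>2$ to Pisier and Zinn \cite{PZ}; see also
\cite[Chapter 10]{LT}. For $p>2$ it allows $\E\|X\|^2=\infty$.

Our starting point is Theorem 3.1 of Formica, Ostrovsky and Sirota \cite{FOS}. It
asserts the CLT for even $p$ when the laws of $\xi_i$ and the covariances of $S_n$
converge and, for some $v>p$,
\begin{equation}\label{fos}
\sup_i\int_T\E|\xi_i(t)|^v\mu(dt)<\infty,\qquad
\sum_k (k+1)^{p/2-1}\alpha(k)^{1-p/v}<\infty .
\end{equation}
For stationary sequences with $\xi_i$ distributed as $X$, sharper results rest on
the condition
\begin{equation}\label{dmr}
\int_0^1R(u)Q_X^2(u)\,du<\infty .
\end{equation}
It was introduced on the real line by Doukhan, Massart and Rio \cite{DMR}, and is
essentially optimal there \cite{DMR,Br}. It suffices in Hilbert spaces
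\cite{MPU,DM1}. Bigot \cite{Bi} obtained the CLT in $L(p)$, $p\ge2$, from a
projective condition, and hence from (\ref{dmr}) with coefficients of absolute
regularity. Cuny \cite{Cu} treated all $p$ under Maxwell--Woodroofe conditions.
These projective criteria also cover non-mixing sequences, but they require
$\E\|X\|^2<\infty$. Pointwise conditions of the type
\begin{equation}\label{pw}
\int_T\Big(\int_0^1R(u)Q_{X(t)}^2(u)\,du\Big)^{p/2}\mu(dt)<\infty
\end{equation}
are used for $p=1$ by Dedecker and Merlev\`ede \cite{DM2}.

\medskip
{\bf We prove that, for every $1\le p<\infty$, every rate and every centered $X$,
the CLT holds for all stationary sequences with the marginal law of $X$ and with
$\alpha(k)\le a_k$ if and only if (G) and (Q) hold.}

\medskip
This is Theorem 3.1. Section 6 shows that for $p>2$ the criterion can hold when
both (\ref{dmr}) and (\ref{pw}) fail. Section 5 returns to the non-stationary
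setting of \cite{FOS}.

We shall use the following known results.

\head{(F1)} \cite[Lemma 2]{MPU}. If $U,V$ are square integrable elements of a
separable Hilbert space and $\alpha(U,V)\le\alpha\le1$, then
\[
|\E\langle U,V\rangle-\langle\E U,\E V\rangle|\le18\int_0^\alpha Q_UQ_V\,du
\le9\int_0^\alpha(Q_U^2+Q_V^2)\,du .
\]

\head{(F2)} Let $\xi_i$ be real and centered, with $\alpha(k)\le a_k$ and
$\int_0^1R\,\sup_iQ_{\xi_i}^2\,du<\infty$. If the sequence is stationary, it
satisfies the invariance principle, with variance
$\sum_{k\in\mathbb Z}\Cov(\xi_0,\xi_k)$ \cite{DMR}. In general, if
$\E S_n^2\to\sigma^2$, then $S_n$ converges in law to $N(0,\sigma^2)$
(\cite{Ri1}, \cite[Chapter 4]{Ri2}; the case $\sigma=0$ is trivial).

\head{(F3)} \cite{St}. If integrable real variables $w,W$ have equal means and
$\E(w-x)_+\le\E(W-x)_+$ for all real $x$, they can be coupled so that $\E(W|w)=w$.

\medskip
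We also use the inequalities of L\'evy, Khintchine and Kahane \cite{LT}, and three
elementary facts. First, the Hardy--Littlewood inequality gives, for every weight
$W$ and real $Z$,
\begin{equation}\label{hl}
\E\,WZ^2\le\int_0^1RQ_Z^2\,du .
\end{equation}
Equality holds for the weight $W=R(U)$, where $U$ is uniform on $(0,1)$ and
$|Z|=Q_Z(U)$. Second, the inequalities of Minkowski and H\"older give
\begin{equation}\label{fun}
\big(\E\,Wf(X)^2\big)^{1/2}\le\|f\|\,\Gamma_W(X),\qquad f\in L(p)^* .
\end{equation}
Third, by separability we can fix finite families $\mathcal P_r$ of disjoint sets
of finite positive measure such that the finite rank contractions
\[
P_rx=\sum_{A\in\mathcal P_r}\frac{\one_A}{\mu(A)}\int_Ax\,d\mu
\]
converge to the identity pointwise on $L(p)$, hence uniformly on compact sets. For
a Hilbert space $H$, the same formula defines contractions of $L^p(\mu;H)$. They
too converge pointwise to the identity, because $L(p)\otimes H$ is dense.

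\section{Moment and tail estimates for sums of strongly mixing random fields.}

In this section $\alpha(k)\le a_k$ for $k\ge1$, stationarity is not assumed, and
$C$ denotes constants depending only on $p$.

The first lemma is a strong mixing counterpart of Viennet's variance inequality
for absolutely regular sequences \cite{Vi}. Its proof uses the separation argument
familiar from Grothendieck--Pietsch factorization.

\head{Lemma 2.1.} {\it Let $\sum a_k<\infty$. There are weights $W_i$ for $\xi_i$
such that
\[
\Var\sum_{i\in I}f(\xi_i)\le36\sum_{i\in I}\E\,W_if(\xi_i)^2
\]
for every finite set $I$ and every real Borel function $f$ for which the right
side is finite. In the stationary case the pairs $(\xi_i,W_i)$ can be given a
common law.}

\head{Proof.} Let $\nu_i$ be the law of $\xi_i$. Fix $i<j$ and put
$\alpha=a_{j-i}$. Let $\mathcal K\subset L^\infty(\nu_i)\times L^\infty(\nu_j)$ be
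the set of pairs $(\varphi,\psi)$ of $[0,1]$-valued functions with mean $\alpha$.
It is convex and weak$^*$ compact. For $f\in L^2(\nu_i)\cap L^2(\nu_j)$ define a
continuous affine function on $\mathcal K$ by
\[
h_f(\varphi,\psi)=9\int\varphi f^2d\nu_i+9\int\psi f^2d\nu_j
-\Cov(f(\xi_i),f(\xi_j)).
\]
Given $f_1,\dots,f_d$ and $c_1,\dots,c_d\ge0$, apply (F1) in $\mathbb R^d$ to
$U=(\sqrt{c_r}f_r(\xi_i))_r$ and $V=(\sqrt{c_r}f_r(\xi_j))_r$. The maximum of
$\E\,\varphi(\xi_i)|U|^2$ over the admissible $\varphi$ is $\int_0^\alpha Q_U^2$,
and likewise for $V$. Hence $\sum c_rh_{f_r}\ge0$ at some point of $\mathcal K$.
By the separation theorem, the compact convex set
$(h_{f_1},\dots,h_{f_d})(\mathcal K)$ meets $[0,\infty)^d$. By compactness there is
one pair $(\varphi_{i,j},\psi_{i,j})$ at which every $h_f$ is nonnegative.

In the stationary case choose these pairs to depend only on $j-i$, which defines
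them for all integers $i<j$. Otherwise put $\psi_{i,j}=a_{j-i}$ for $i\le0$. Let
\[
\chi_{i,0}=1,\qquad
\chi_{i,k}=\tfrac12(\varphi_{i,i+k}+\psi_{i-k,i})(\xi_i),\qquad
w_i=\sum_{k\ge0}\chi_{i,k}.
\]
Summing the covariance bounds gives the desired inequality with $w_i$ in place of
$W_i$.

Let $W$ be integer valued with $\Pp(W>k)=a_k$. Since $0\le\chi_{i,k}\le1$ and
$\E\chi_{i,k}=a_k$, we have $\E w_i=\E W$ and, for integers $x\ge0$,
\[
\E(w_i-x)_+\le\sum_{k\ge x}a_k=\E(W-x)_+ .
\]
The left side is convex in $x$ and the right side is affine between integers, so
the inequality holds for all $x\ge0$. For $x<0$ it is an equality. Take the
coupling in (F3) and, given $\xi_i$, draw $W_i$ from the conditional law of $W$
given $w_i$. Then $\E(W_i|\xi_i)=w_i$. \QED

The next estimate is the main tool. It uses the actual pointwise size of the sums,
measured by
\[
\Delta(X)=\Big[\int_T\big(\E|X(t)|\big)^p\mu(dt)\Big]^{1/p},
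\]
and it does not require a summable rate.

\head{Proposition 2.1.} {\it Let $p>2$. Suppose that $\Lambda(\xi_i)\le\Lambda$ for
$i\le n$, and that $\Delta(\Sigma_I)\le K|I|^{1/2}$ for all intervals
$I\subset[1,n]$. Then for every $\lambda>0$
\[
\E\big(\|\Sigma_n\|\wedge\lambda\big)^p\le
C\big(n^{p/2}K^p+n\Lambda^2\lambda^{p-2}\big).
\]}

The proof needs two lemmas. The first ties a truncation level to a block length,
as in \cite{Ri2}.

\head{Lemma 2.2.} {\it Let $\Lambda(\xi_i)\le\Lambda$, where $0<\Lambda\le1$. Put
\[
m=\min\{k\ge1:\ a_k\le k\Lambda^2\},\qquad
\xi_i''=\xi_i\one\{\|\xi_i\|>2/m\}.
\]
Then for all $k\ge0$ and $x>0$
\begin{gather}
\min\{a_k,\Pp(\|\xi_i\|>x)\}\le\frac{\Lambda^2}{(k+1)x^2},\label{t1}\\
\Pp(\|\xi_i''\|>x)\le\frac{\Lambda^2}{mx^2},\qquad
\E\|\xi_i''\|\le\Lambda^2.\label{t2}
\end{gather}}

\head{Proof.} If $u>0$ is less than the minimum in (\ref{t1}), then $R(u)\ge k+1$
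and $Q_{\xi_i}(u)>x$. Thus $u(k+1)x^2\le\Lambda^2$, which proves (\ref{t1}).
The definition of $m$ gives $a_{m-1}\ge m\Lambda^2/2$, also when $m=1$. For
$x\ge2/m$ this exceeds $\Lambda^2/(mx^2)$. So (\ref{t1}) with $k=m-1$ yields
\[
\Pp(\|\xi_i''\|>x)\le\Lambda^2m^{-1}\max(x,2/m)^{-2},\qquad x>0.
\]
This bound and its integral give (\ref{t2}). \QED

Write $\Phi(X)=\E(\|X\|\wedge1)^p$ and
$e_\alpha(X)=\int_0^\alpha(Q_X\wedge1)^p\,du$, and put $c=p^2$.

\head{Lemma 2.3.} {\it Let $p>2$ and $0<\delta\le1$. If $X,Y,Z$ are random elements
of $L(p)$ and $\alpha(X,Y)\le\alpha\le1$, then
\begin{align*}
\Phi(X+Y+Z)\le{}&(1+C\delta)\big(\Phi(X)+\Phi(Y)\big)\\
&+C\delta^{-c}\big[\Phi(Z)+\Delta(X)^p+\Delta(Y)^p+e_\alpha(X)+e_\alpha(Y)\big].
\end{align*}}

\head{Proof.} For $x,y\ge0$,
\begin{align}
(x+y)^p&\le(1+\delta)^px^p+(2/\delta)^py^p,\label{e1}\\
(x+y)^p&\le(1+\delta)^p(x^p+y^p)+2^p\delta^{-p/2}(xy)^{p/2}.\label{e2}
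\end{align}
To check these, distinguish whether $y\le\delta x$, respectively whether
$\min(x,y)\le\delta\max(x,y)$. By (\ref{e1}) and the subadditivity of
$\|\cdot\|\wedge1$, we may assume $Z=0$.

Let $X'=X\one\{\|X\|\le1\}$, and define $Y'$ in the same way. Then
$\Phi(X)=\E\|X'\|^p+\Pp(\|X\|>1)$ and
\[
(\|X+Y\|\wedge1)^p\le\|X'+Y'\|^p+\one\{\|X\|>1\}+\one\{\|Y\|>1\}.
\]
Regard $U=|X'|^{p/2}$ and $V=|Y'|^{p/2}$ as elements of $L^2(\mu)$. Integrating
(\ref{e2}) gives
\[
\Phi(X+Y)\le(1+\delta)^p\big(\Phi(X)+\Phi(Y)\big)
+2^p\delta^{-p/2}\,\E\langle U,V\rangle .
\]
Since $\|U\|_2^2\le(\|X\|\wedge1)^p$, and similarly for $V$, (F1) gives
\[
\E\langle U,V\rangle\le\|\E U\|_2^2+\|\E V\|_2^2+9e_\alpha(X)+9e_\alpha(Y).
\]
For a real variable $\zeta$ and $\eta>0$, H\"older's and Young's inequalities give
\[
(\E|\zeta|^{p/2})^2\le(\E|\zeta|)^{\frac p{p-1}}(\E|\zeta|^p)^{\frac{p-2}{p-1}}
\le\eta\,\E|\zeta|^p+\eta^{2-p}(\E|\zeta|)^p .
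\]
Taking $\zeta=X'(t)$ and integrating, we get
$\|\E U\|_2^2\le\eta\Phi(X)+\eta^{2-p}\Delta(X)^p$, and likewise for $V$. Choose
$\eta=\delta^{1+p/2}$ and note that $p/2+(1+p/2)(p-2)\le c$. \QED

\head{Proof of Proposition 2.1.} We double the length of the intervals, a classical
method for mixing sequences (see \cite{Ib}). The gap between the two halves is
chosen so that the losses are summable over all scales.

By homogeneity take $\lambda=1$. We may assume $0<\Lambda\le1$, since the other
cases are trivial. Let $m$ be as in Lemma 2.2.

We need a bound for sums of weakly square integrable variables. Let
$Z_1,\dots,Z_l\ge0$ satisfy $\Pp(Z_i>x)\le b^2/x^2$ for all $x>0$. Then
$\E Z_i\one_B\le2b\Pp(B)^{1/2}$ for every event $B$. The choice
$B=\{\sum Z_i>x\}$ gives $\Pp(\sum Z_i>x)\le4l^2b^2/x^2$. As $p>2$, it follows that
\begin{equation}\label{weak}
\E\Big(y\wedge\sum Z_i\Big)^p\le Cl^2b^2y^{p-2},\qquad y>0 .
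\end{equation}

Put $\xi_i=0$ for $i>n$, choose $J$ with $n\le2^J<2n$, and let
\[
y_j=\max_{0\le i\le j}\ 2^{-i}\max_{|I|\le2^i}\Phi(\Sigma_I),
\]
where $I$ runs over intervals. Then $\Phi(\Sigma_I)\le2|I|y_j$ whenever
$|I|\le2^j$. By (\ref{t1}) with $k=0$ and (\ref{weak}), $y_0\le C\Lambda^2$.

Let $\kappa=\min(1,p/2-1)$ and $\gamma=\kappa/(4c+2)$. For $0\le j<J$ put
\[
l=2^j,\qquad\theta_j=\min(l/m,m/l),\qquad
\delta_j=\max(\theta_j,2^{j-J})^\gamma,\qquad g=\lceil\delta_j^{c+1}l\rceil .
\]
An interval of length at most $2l$ splits into consecutive intervals
$I_1,I_0,I_2$ with $|I_1|,|I_2|\le l$ and $|I_0|\le g-1$, where $|I_0|=g-1$ unless
$I_2$ is empty. Thus $\alpha(\Sigma_{I_1},\Sigma_{I_2})\le a_g$ and
$\Phi(\Sigma_{I_0})\le2\delta_j^{c+1}ly_j$. Apply Lemma 2.3 and divide by $2l$:
\begin{equation}\label{rec}
y_{j+1}\le(1+C\delta_j)y_j+C\delta_j^{-c}\big(K^pl^{p/2-1}+E_j/l\big),\qquad
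E_j=\max_{|I|\le l}e_{a_g}(\Sigma_I).
\end{equation}
We claim that
\begin{equation}\label{claim}
E_j/l\le C\Lambda^2\delta_j^{-c-1}\theta_j^\kappa .
\end{equation}
If $l>m$, then $g\ge\theta_jl=m$, because $\gamma(c+1)\le1$. So
$E_j\le a_m\le m\Lambda^2$, and (\ref{claim}) follows.

Let $l\le m$ and $|I|\le l$. There is an event $B$ of probability $a_g$ with
$e_{a_g}(\Sigma_I)=\E\one_B(\|\Sigma_I\|\wedge1)^p$. The variables
$\one_B\|\xi_i-\xi_i''\|$, $i\in I$, have sum at most $2l/m$. By (\ref{t1}) we may
apply (\ref{weak}) to them with $b^2=\Lambda^2/g$ and $y=2l/m$. By (\ref{t2}) we may
apply it to the variables $\|\xi_i''\|$ with $b^2=\Lambda^2/m$ and $y=1$. Therefore
\[
E_j\le C\Lambda^2l\Big[\frac lg\Big(\frac lm\Big)^{p-2}+\frac lm\Big].
\]
Since $l/g\le\delta_j^{-c-1}$, this proves (\ref{claim}).

The choice of $\gamma$ gives
$\delta_j^{-2c-1}\le\min(\theta_j^{-\kappa/2},2^{(J-j)\kappa/2})$. So (\ref{rec})
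becomes
\[
y_{j+1}\le(1+C\delta_j)y_j+CK^p2^{J(p/2-1)}2^{-(J-j)\kappa/2}
+C\Lambda^2\theta_j^{\kappa/2}.
\]
The sums over $j$ of $\delta_j$, $2^{-(J-j)\kappa/2}$ and $\theta_j^{\kappa/2}$ are
bounded by geometric series, uniformly in $m$ and $J$. Hence
$y_J\le C(K^p2^{J(p/2-1)}+\Lambda^2)$. Finally, $\Phi(\Sigma_n)\le2^Jy_J$. \QED

We also need inequalities of Ottaviani and Hoffmann-J{\o}rgensen type. For related
uses of Ottaviani's argument under strong mixing see \cite{Bu} and, under
condition (\ref{dmr}), \cite{DKMW}.

\head{Proposition 2.2.} {\it Let $p\ge1$, $\lambda>0$ and
$\Lambda(\xi_i)\le\Lambda$ for $i\le n$. Put $\tau=n\Lambda^2/\lambda^2$ and
$h=\max_I\Pp(\|\Sigma_I\|>\lambda)$, the maximum over intervals $I\subset[1,n]$. Then
\[
\Pp\Big(\max_{k\le n}\|\Sigma_k\|>8\lambda\Big)\le2h+2\tau,\qquad
\Pp(\|\Sigma_n\|>12\lambda)\le2h^2+4\tau .
\]}

\head{Proof.} Again take $\lambda=1$ and $0<\Lambda\le1$. By (\ref{t2}), the event
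$\Omega_0=\{\sum_{i\le n}\|\xi_i''\|\le1\}$ has probability at least $1-\tau$. On it,
any sum of at most $m$ of the terms $\xi_1,\dots,\xi_n$ has norm at most $3$. For
$1\le r\le n/m$, let $A_r$ be the event that $r$ is the first index with
$\|\Sigma_{rm}\|>5$. Put $A=\bigcup A_r$ and
$B_r=\{\|\Sigma_n-\Sigma_{\min(n,(r+1)m)}\|>1\}$. By mixing,
\[
\sum_r\Pp(A_r\cap B_r)\le h\Pp(A)+(n/m)a_m\le h\Pp(A)+\tau .
\]
On $\Omega_0\setminus A$ we have $\max_k\|\Sigma_k\|\le8$. On
$(\Omega_0\cap A_r)\setminus B_r$ we have $1<\|\Sigma_n\|\le12$. The lower bound
gives $\Pp(A\cup\Omega_0^c)\le2h+2\tau$, and hence the first assertion. The upper
bound gives $\Pp(\|\Sigma_n\|>12)\le h\Pp(A)+2\tau\le2h^2+4\tau$. \QED

\section{Main result: necessary and sufficient conditions for the CLT in $L(p)$.}

\head{Theorem 3.1.} {\it Let $1\le p<\infty$, let $(a_k)$ be any rate, and let $X$
be a centered random element of $L(p)$ with law $\nu$. The following are equivalent.

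\smallskip
{\rm(a)} Conditions {\rm(G)} and {\rm(Q)} hold.

{\rm(b)} Every stationary sequence with marginal $\nu$ and $\alpha(k)\le a_k$,
$k\ge1$, satisfies the invariance principle.

{\rm(c)} Every such sequence satisfies the CLT.

{\rm(d)} For every stationary sequence with marginal $\nu$ and $\beta(k)\le a_k$,
$k\ge1$, the laws of $S_n$ are tight in $L(p)$.

\smallskip\noindent
In that case the limit $S$ of $S_n$ has
$\E f(S)^2=\sum_{k\in\mathbb Z}\Cov(f(\xi_0),f(\xi_k))$ for $f\in L(p)^*$.}

\head{Proof.} Clearly (b)$\Rightarrow$(c)$\Rightarrow$(d). The implication
(d)$\Rightarrow$(a) is proved in Section 4. Assume (a), discard the trivial case
$X=0$, and take a sequence as in (b). Condition (G), for a weight independent of
$X$ with $\Pp(W>k)=a_k$, shows that
\begin{equation}\label{sum}
\textstyle\sum_ka_k=\E W<\infty .
\end{equation}

Let $f\in L(p)^*$. By (G), (\ref{fun}) and the case of equality in (\ref{hl}),
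$\int_0^1RQ_{f(X)}^2\,du<\infty$. By (F2), the sequence $f(\xi_i)$ satisfies the
invariance principle with the stated variance. It follows that the finite
dimensional sequence $P_r\xi_i$ satisfies the invariance principle. Indeed,
tightness can be checked coordinatewise, and each increment is asymptotically
Gaussian by the Cram\'er--Wold device. Increments over disjoint time intervals are
asymptotically independent: delete $\lfloor n^{1/4}\rfloor$ terms between them and
use $\alpha(k)\to0$.

Now consider the remainders $\zeta_i=\xi_i-P_r\xi_i$. Let $W=W_1$ be the weight of
Lemma 2.1, which does not depend on $r$. Put $\Gamma_r=\Gamma_W(\zeta_1)$ and
$\Lambda_r=\Lambda(\zeta_1)$. By (G), the function $t\mapsto\sqrt W\xi_1(t)$ belongs
to $L^p(\mu;L^2(\Omega))$, so $\Gamma_r\to0$. Since $Q_{\zeta_1}\le2Q_X$, for each
$u_0\in(0,1)$
\[
\Lambda_r^2\le4\sup_{u\le u_0}uR(u)Q_X^2(u)+R(u_0)Q_{X-P_rX}^2(u_0).
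\]
The last term tends to zero as $r\to\infty$. Hence (Q) alone gives
\begin{equation}\label{lam}
\Lambda_r\to0 .
\end{equation}
Lemma 2.1, applied to the functions $x\mapsto(x-P_rx)(t)$, gives
\begin{equation}\label{var}
\int_T\Big(\E\Big|\sum_{i\in I}\zeta_i(t)\Big|^2\Big)^{p/2}\mu(dt)
\le(6\Gamma_r)^p|I|^{p/2}.
\end{equation}
For $p\le2$, the left side dominates $\E\|\sum_I\zeta_i\|^p$. For $p>2$, it
dominates $\Delta(\sum_I\zeta_i)^p$, so Proposition 2.1 applies on every interval
with $K=6\Gamma_r$. In both cases Markov's inequality and Proposition 2.2 give
\begin{equation}\label{rem}
\sup_n\Pp\Big(\max_{k\le n}\Big\|\sum_{i=1}^k\zeta_i\Big\|>8x\sqrt n\Big)
\le C\Big(\frac{\Gamma_r^p}{x^p}+\frac{\Lambda_r^2}{x^2}\Big),\qquad x>0 .
\end{equation}
Thus the polygonal processes of $(\xi_i)$ are approximated in probability,
uniformly in $n$, by tight sequences. They are therefore tight in
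$C([0,1],L(p))$. If $Z$ is a limit point, then each $P_rZ$ is the Brownian motion
found above, and $P_rZ\to Z$ almost surely. So $Z$ is a Brownian motion with a
uniquely determined law. This proves (b). \QED

\head{Remark 3.1.} For $p\le2$, Minkowski's inequality gives
$\E\,W\|X\|^2\le\Gamma_W(X)^2$. Then (G) implies (\ref{dmr}), which implies (Q)
because $uR(u)Q_X^2(u)\le\int_0^uRQ_X^2$. So for $p\le2$ the criterion is (G)
alone. For $p\ge2$ Minkowski's inequality is reversed, and
\begin{equation}\label{dom}
\max\{\Gamma_W(X)^2,\Lambda(X)^2\}\le\int_0^1RQ_X^2\,du .
\end{equation}
In this range (\ref{dmr}) implies (G) and (Q). For $p=2$ the criterion is exactly
(\ref{dmr}), whose sufficiency is known \cite{MPU,DM1}.

\medskip
Condition (G) accounts for the worst sequence in the class. For a given sequence it
can be replaced by a condition on pointwise first moments.

\head{Theorem 3.2.} {\it Let $p>2$. Let $(\xi_i)$ be stationary and centered, with
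$\alpha(k)\le a_k$, and let $\xi_1$ satisfy {\rm(Q)}. The CLT holds if and only if
$f(S_n)$ converges in law to a centered normal variable for each $f\in L(p)^*$ and
\begin{equation}\label{ind}
\lim_{r\to\infty}\ \sup_n\int_T\big(\E|S_n(t)-P_rS_n(t)|\big)^p\mu(dt)=0 .
\end{equation}}

\head{Proof.} Suppose both conditions hold. Apply Proposition 2.1 to
$\xi_i-P_r\xi_i$, with $K=\sup_n\Delta(S_n-P_rS_n)$ and $\lambda=\sqrt n$. By
(\ref{lam}) and (\ref{ind}), $S_n-P_rS_n\to0$ in probability as $r\to\infty$,
uniformly in $n$. Each sequence $(P_rS_n)_n$ is tight, so $(S_n)$ is tight. The
functionals identify its limit as Gaussian.

Conversely, suppose the CLT holds. Only (\ref{ind}) needs proof. The function
$H(x)=\sup_n\Pp(\|S_n\|>x)$ tends to zero at infinity, and
$\Lambda=\Lambda(\xi_1)$ is finite by (Q). Proposition 2.2 gives
$H(12x)\le2H(x)^2+4\Lambda^2/x^2$. Once $H(x)\le1/576$, this implies
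\[
(12x)^2H(12x)\le\tfrac12x^2H(x)+576\Lambda^2 .
\]
Hence $x^2H(x)$ is bounded, and the variables $\|S_n\|$ are uniformly integrable.
Together with tightness, this gives $\sup_n\E\|S_n-P_rS_n\|\to0$. It remains to
use Minkowski's inequality $\Delta(Y)\le\E\|Y\|$. \QED

\section{The case of absolutely regular sequences: necessity.}

We prove (d)$\Rightarrow$(a) in Theorem 3.1. As in the scalar counterexample of
\cite{DMR}, the sequence repeats one value over a long stretch of time. We place
the stretches by a Poisson process. This gives exactly the prescribed marginal law
and mixing bound, without any regularity of the rate. Assume (d).

\head{Step 1. Construction.} Let $W$ be a weight for $X$. Realize $(X,W)$, and an
independent $X'$ with law $\nu$, on an atomless standard probability space
$(\Theta,\pi)$. Put $D=(X-X')/2$. Let $\Pi$ be a Poisson process on
$\mathbb Z\times\Theta$ with intensity
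\[
\rho(\{j\}\times d\theta)=\frac{\pi(d\theta)}{8W(\theta)} .
\]
For $z=(j,\theta)$ write $W_z,X_z,X_z',D_z$ for the values at $\theta$. We say that
$z$ \emph{starts} at $j$ and \emph{covers} the sites of
$I_z=\{j,\dots,j+W_z-1\}$. Give the points of $\Pi$ independent symmetric signs
$\eta_z$. The \emph{value} of $z$ is $X_z$ if $\eta_z=1$, and $X_z'$ otherwise. Take
variables $Z_i$ with law $\nu$, independent of each other and of everything else.
Define
\[
\xi_i=\begin{cases}
\text{the value of }z,&\text{if $z$ is the only point of $\Pi$ covering $i$},\\
Z_i,&\text{if $i$ is covered by no point or by several.}\end{cases}
\]

This sequence is stationary. A mark $\theta$ covers a given site from $W(\theta)$
starting positions. So the marks of the points covering that site form a Poisson
process with intensity $\pi/8$. Given that there is exactly one, it has law $\pi$.
Hence $\xi_i$ has law $\nu$.

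The only points that affect both $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge k}$ are those
covering both $0$ and $k$. Their expected number is
$\E[(W-k)_+/(8W)]\le a_k/8$. Recompute $(\xi_i)_{i\ge k}$ using an independent copy
of this part of the signed process. The result has the same law, is independent of
$(\xi_i)_{i\le0}$, and differs from the original with probability at most $a_k/4$.
Thus $\beta(k)\le a_k$, and $(S_n)$ is tight by (d).

Let $N_z$ be the number of sites of $I_z$ that no other point covers, and let
$N_{z,n}$ count those in $[1,n]$. Reversing all signs turns $S_n$ into a variable
$S_n'$ with the same law. Consequently the finite sums
\[
V_n=\tfrac12(S_n-S_n')=n^{-1/2}\sum_{z\in\Pi}\eta_zN_{z,n}D_z
\]
form a tight sequence.

We shall use the Mecke formula \cite[Chapter 4]{LP}: for measurable $F\ge0$,
\[
\E\sum_{z\in\Pi}F(z,\Pi\setminus\{z\})=\int\E F(z,\Pi)\,\rho(dz).
\]
A given site is covered by $\Pi$ with probability at most $1/8$. So, for a fixed
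point $z$ added to $\Pi$,
\begin{equation}\label{free}
\E N_z\ge\tfrac78W_z,\qquad\Pp(N_z<W_z/2)\le\tfrac14 .
\end{equation}

\head{Step 2. Condition (G).} Put $q_n(t)=n^{-1}\sum_zN_{z,n}^2D_z(t)^2$. The
inequalities of Khintchine, Kahane and Paley--Zygmund give a constant $c_p>0$ with
\[
\Pp\Big(\|V_n\|^p\ge c_p\int_Tq_n^{p/2}d\mu\ \Big|\ \Pi\Big)\ge c_p .
\]
Hence $\int q_n^{p/2}d\mu$ is bounded in probability.

Fix $t$ and an integer $h$. Keep in $q_n(t)$ only the points with $W_z\le h$ that
start in $[1,n-h]$; for them $N_{z,n}=N_z$. Their contributions, indexed by the
starting site, form a nonnegative stationary sequence. It is ergodic, being a
factor of an i.i.d.\ sequence. Apply the ergodic theorem and let $h\to\infty$.
Almost surely,
\[
\liminf_nq_n(t)\ge\E\sum_{z\text{ starts at }0}N_z^2D_z(t)^2
\ge\tfrac18\big(\tfrac78\big)^2\,\E\,WD(t)^2 ,
\]
where the last step uses the Mecke formula, Jensen's inequality and (\ref{free}).
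By Fubini's theorem and Fatou's lemma, $\Gamma_W(D)=\infty$ would force
$\int q_n^{p/2}d\mu\to\infty$ almost surely. So $\Gamma_W(D)<\infty$.

Since $X'$ is centered and independent of $(X,W)$, Jensen's inequality gives
$\Gamma_W(X)\le2\Gamma_W(D)$. The weight was arbitrary, so (G) holds.

\head{Step 3. Single points are negligible.} We claim that, for every weight,
\begin{equation}\label{max}
M_n:=n^{-1/2}\max\{N_{z,n}\|D_z\|:\ z\in\Pi\text{ starts in }[1,n]\}\to0
\quad\text{in probability}.
\end{equation}
Let $\varepsilon>0$. L\'evy's inequality, conditionally on $\Pi$, gives
\[
\Pp\Big(\max_zN_{z,n}\|D_z-P_rD_z\|>\varepsilon\sqrt n\Big)
\le2\Pp(\|V_n-P_rV_n\|>\varepsilon).
\]
By tightness, the right side tends to zero as $r\to\infty$, uniformly in $n$. For
fixed $r$, Step 2 and (\ref{fun}) give $\E\,W\|P_rD\|^2<\infty$. The expected number
of points that start in $[1,n]$ and have $W_z\|P_rD_z\|>\varepsilon\sqrt n$ is
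\[
\frac n8\,\E\frac{\one\{W\|P_rD\|>\varepsilon\sqrt n\}}{W}
\le\frac1{8\varepsilon^2}\,\E\,W\|P_rD\|^2\one\{W\|P_rD\|>\varepsilon\sqrt n\},
\]
which tends to zero as $n\to\infty$. Since $N_{z,n}\le W_z$, (\ref{max}) follows.

\head{Step 4. Condition (Q).} Write $Q=Q_X$ and suppose that (Q) fails. There are
$b>0$ and numbers $u_s\in(0,1)$ with
\[
u_{s+1}\le u_s/2,\qquad u_sl_sQ^2(u_s)\ge b^2,\qquad\text{where } l_s=R(u_s).
\]
As $X\ne0$ and (G) holds, (\ref{sum}) shows that $R$ is integrable. Thus
$uR(u)\to0$ and $Q(u_s)\to\infty$.

Realize $\|X\|=Q(U)$ with $U$ uniform. Put $W=l_s$ on $\{u_{s+1}<U\le u_s\}$ and
$W=1$ on $\{U>u_1\}$. Then $W\le R(U)$, so $W$ is a weight. Perform Step 1 for this
weight, with $X'$ independent of $(X,U)$. Let $h_s=\lceil l_s/u_s\rceil$,
$n_s=2h_s$, and
\[
\mathcal Z_s=\{1,\dots,h_s\}\times\{u_{s+1}<U\le u_s,\ \|X'\|\le Q(u_s)/2\}.
\]
For large $s$,
\[
\rho(\mathcal Z_s)=\frac{h_s(u_s-u_{s+1})}{8l_s}\,
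\Pp\big(\|X'\|\le Q(u_s)/2\big)\in\Big[\frac1{32},\frac14\Big].
\]
Consider the event that $\Pi$ has exactly one point $z$ in $\mathcal Z_s$ and that
$N_z\ge l_s/2$. By the Mecke formula and (\ref{free}), its probability is at least
\[
\rho(\mathcal Z_s)\big(1-\rho(\mathcal Z_s)-\tfrac14\big)\ge\tfrac1{64}.
\]
On this event $I_z\subset[1,n_s]$ and $\|D_z\|\ge Q(u_s)/4$. Therefore
\[
N_{z,n_s}\|D_z\|\ge\frac{l_sQ(u_s)}8\ge\frac b8\sqrt{l_s/u_s}
\ge\frac b{16}\sqrt{n_s}.
\]
This contradicts (\ref{max}). So (Q) holds, and Theorem 3.1 is proved. \QED

\section{The case of non-stationary sequences.}

Let $\Gamma(X)$ be the supremum of $\Gamma_W(X)$ over all weights.

\head{Theorem 5.1.} {\it Let $p\ge2$, and let $\xi_i$ be centered with
$\alpha(k)\le a_k$ and $\sum a_k<\infty$. Suppose that
\begin{equation}\label{ns}
\lim_{r\to\infty}\ \sup_i\big[\Gamma(\xi_i-P_r\xi_i)+\Lambda(\xi_i-P_r\xi_i)\big]=0 .
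\end{equation}
Suppose also that, for each $f\in L(p)^*$, the integral
$\int_0^1R\,\sup_iQ_{f(\xi_i)}^2\,du$ is finite and $\E f(S_n)^2$ converges. Then
the CLT holds in $L(p)$.}

\head{Proof.} By (F2), each $f(S_n)$ is asymptotically normal. Lemma 2.1 and the
triangle inequality in $L^{p/2}(\mu)$ give (\ref{var}) with
$\Gamma_r=\sup_i\Gamma(\xi_i-P_r\xi_i)$. Section 2 does not use stationarity, so
(\ref{rem}) holds with $\Lambda_r=\sup_i\Lambda(\xi_i-P_r\xi_i)$. Hence $(S_n)$ is
tight, and the functionals identify its limit. \QED

\head{Corollary 5.1.} {\it Let $\mu(T)<\infty$ and $2\le p<v$. Let $\xi_i$ be
centered, with laws tight in $L(p)$, and let $\E S_n(t_1)S_n(t_2)$ converge for
almost all $(t_1,t_2)$. The CLT holds in $L(p)$ if
\[
\sup_i\int_T\E|\xi_i(t)|^v\mu(dt)<\infty,\qquad\sum_k\alpha(k)^{1-2/v}<\infty .
\]}

\head{Proof.} Take $a_k=\alpha(k)$ for $k\ge1$. The quantile functions of the
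$L(v)$ and $L(p)$ norms of all $\xi_i$ are bounded by one multiple of $u^{-1/v}$, and
\[
\int_0^1R(u)u^{-2/v}du=\frac v{v-2}\sum_ka_k^{1-2/v}<\infty .
\]
This gives the integral condition on $f(\xi_i)$. By tightness,
$\sup_iQ_{\xi_i-P_r\xi_i}(u)\to0$ for each $u$. So (\ref{ns}) follows from
(\ref{dom}) and dominated convergence. By Lemma 2.1 and (\ref{dom}) with exponent
$v$, the functions $\E S_n(t)^2$ are bounded in $L^{v/2}(\mu)$. The covariance
kernels are then bounded in $L^v(\mu\otimes\mu)$, so they converge in
$L^p(\mu\otimes\mu)$ by Vitali's theorem. Hence each $\E f(S_n)^2$ converges. \QED

\head{Remark 5.1.} For finite $\mu$ this contains \cite[Theorem 3.1]{FOS}. If
$p=4$, $v=5$ and $\alpha(k)\asymp k^{-b}$, condition (\ref{fos}) requires $b>10$,
while the corollary requires $b>5/3$.

Finiteness of $\mu$ is not assumed in that theorem, but it cannot simply be dropped.
Take independent copies of $X=\pm N^{-1/4}(e_1+\dots+e_N)$, where $e_i$ are the
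unit vectors, the sign is symmetric and independent of the random integer $N$, and
$\E N^{1/2}=\infty$. Then $\|X\|_{\ell^4}=1$, so (\ref{fos}) holds with $p=2$,
$v=4$. But $\E\|X\|_{\ell^2}^2=\infty$, so the CLT fails in $\ell^2$.

\section{Concluding remarks.}

\head{A.} The following example separates the criterion from (\ref{dmr}) and
(\ref{pw}). Let $a_k=(k+1)^{-b}$ with $b>1$, and put $q=2b/(b-1)$. Then
$uR(u)\asymp\int_0^uR\asymp u^{2/q}$, and (Q) means $x^q\Pp(\|X\|>x)\to0$. Give
$T=\{(j,k):j\ge1,\ 1\le k\le2^j\}$ the counting measure. For a bounded positive
sequence $(c_j)$, let $X$ take each of the values $\pm c_j2^{j/q}e_{j,k}$ with
probability $4^{-j}/2$. For any weight, (\ref{hl}) shows that
$v_{jk}=\E\,WX(j,k)^2$ satisfies
\[
v_{jk}\le C_b\,c_j^22^{-2j/q},\qquad\sum_kv_{jk}\le C_b\,c_j^2 .
\]
Condition (\ref{pw}) reads $\sum_j2^{j(1-p/q)}c_j^p<\infty$.

Let $2<p<q$ and $c_j=j^{-\gamma}$, $\gamma\ge0$. Then
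$\sum_kv_{jk}^{p/2}=O(2^{-j(p-2)/q})$, so (G) always holds. Moreover
$Q_X(u)\asymp u^{-1/q}(\log(2/u))^{-\gamma}$. By Theorem 3.1, the CLT holds for the
whole class exactly when $\gamma>0$. Condition (\ref{dmr}) needs $\gamma>1/2$, and
(\ref{pw}) never holds. The case $\gamma=0$ shows that (G) does not imply (Q) for
$p>2$.

Let $1\le p<2$ and $c_j=2^{-\gamma j}$. H\"older's inequality gives
$\sum_kv_{jk}^{p/2}=O(2^{j(1-p/2)}c_j^p)$. So the criterion holds for
$\gamma>1/p-1/2$, whereas (\ref{pw}) needs $\gamma>1/p-1/q$.

\head{B.} Theorem 3.1 applies to closed subspaces of $L(p)$. In particular it
applies to Sobolev spaces of integer order, through the map that sends a function
to the list of its derivatives. An extension to Sobolev spaces was asked for in
\cite{FOS}.

\head{C.} Necessity in Theorem 3.1 refers to the whole class of sequences with the
given marginal law and rate. One particular sequence may satisfy the CLT through
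cancellation although (G) or (Q) fails. Theorem 3.2 treats individual sequences
only for $p>2$ and under (Q).

\end{document}
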